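\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\renewcommand{\d}{\mathrm{d}}
\def\A{\mathrm{A}}\def\B{\mathrm{B}}\def\C{\mathrm{C}}\def\D{\mathrm{D}}
\def\G{\mathrm{G}}\def\I{\mathrm{I}}\def\Q{\mathrm{Q}}\def\W{\mathrm{W}}
\def\H{\mathbb{H}}\def\V{\mathbb{V}}\def\L{\mathbb{L}}\def\E{\mathbb{E}}\def\R{\mathbb{R}}
\def\PH{\mathrm{P}_{\mathbb{H}}}\def\cO{\mathcal{O}}\def\cF{\mathcal{F}}\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}\def\fc{\mathfrak{c}}\def\fp{\mathfrak{p}}\def\e{\varepsilon}
\def\X{\boldsymbol{X}}\def\Y{\boldsymbol{Y}}\def\Z{\boldsymbol{Z}}
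\def\x{\boldsymbol{x}}\def\y{\boldsymbol{y}}\def\u{\boldsymbol{u}}\def\v{\boldsymbol{v}}
\def\w{\boldsymbol{w}}\def\f{\boldsymbol{f}}\def\g{\boldsymbol{g}}\def\h{\boldsymbol{h}}
\def\be{\boldsymbol{e}}

\begin{document}

\title[Closability and rigidity for 2D SCBF equations]{Closability and rigidity for 2D stochastic convective Brinkman-Forchheimer and Navier-Stokes equations with no-slip boundary: Sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convective Brinkman-Forchheimer equations, Navier-Stokes equations, invariant measure, carr\'e du champ, closability, singular measures}
\subjclass[2020]{Primary 60H15, 35R15; Secondary 60G30, 37L40, 76D06}

\begin{abstract}
This work concerns the 2D stochastic convective Brinkman-Forchheimer (SCBF) equations
\begin{align*}
\d\u+\left[-\mu\Delta\u+(\u\cdot\nabla)\u+\alpha\u+\beta|\u|^{r-1}\u+\nabla\fp\right]\d t=\sqrt{\Q}\,\d\W,\quad \nabla\cdot\u=0,
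\end{align*}
in a bounded smooth domain with no-slip boundary, for $\mu>0$, $\alpha,\beta\geq0$ and $r\in\{1,2,3\}$. The Navier-Stokes equations are included. Let $\Q=\A^{-s}$, where $\A$ is the Stokes operator and $s>1$, and let $\eta$ be any invariant measure. We prove that the gradient $\Q^{1/2}\D_{\x}$ of the carr\'e du champ identity is closable in $\mathrm{L}^p(\eta)$, $1\leq p<\infty$, if and only if $s<\frac52$. For these covariances, this settles a question left open by Gautam and Mohan. A second transition occurs at $s=\frac32$. Below it, $\eta$ is absolutely continuous with respect to the Gaussian invariant measure of the stochastic Stokes equations. For $s\geq\frac32$, the measure $\eta$ is rigid: any finite set of Stokes coefficients is almost surely a function of the remaining ones. It is then singular with respect to every Gaussian measure and each of its own non-trivial translates. In particular, the quasi-Gaussianity theorem proved on the torus by Coe, Hairer and Tolomeo fails in every such domain when $s\geq\frac32$. The cause is a family of exact nonlinear identities that the pressure imposes at the boundary.
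\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
This article examines the differential structure of the invariant measures of two-dimensional stochastic fluid equations in the presence of a wall.

\subsection{The model}
Let $\cO\subset\R^2$ be a bounded domain of class $\C^\infty$. The velocity $\u$ and the pressure $\fp$ of a randomly forced flow through a porous medium obey the stochastic convective Brinkman-Forchheimer (SCBF) equations
\begin{equation}\label{model}
\left\{
\begin{aligned}
\d\u+\left[-\mu\Delta\u+(\u\cdot\nabla)\u+\alpha\u+\beta|\u|^{r-1}\u+\nabla\fp\right]\d t&=\sqrt{\Q}\,\d\W &&\text{in }(0,\infty)\times\cO,\\
\nabla\cdot\u&=0&&\text{in }(0,\infty)\times\cO,\\
\u&=\boldsymbol{0}&&\text{on }(0,\infty)\times\partial\cO.
\end{aligned}\right.
\end{equation}
Throughout, the viscosity $\mu>0$, the Darcy and Forchheimer coefficients $\alpha,\beta\geq0$ and the absorption exponent $r\in\{1,2,3\}$ are arbitrary. The choice $\alpha=\beta=0$ gives the stochastic Navier-Stokes equations (SNSE). The process $\W$ is a cylindrical Wiener process on the energy space $\H$, and $\Q$ is an injective covariance operator of trace class. The Stokes operator is denoted by $\A$.

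\subsubsection{Kolmogorov equations and closability}
Barbu, Da Prato and Debussche \cite{BDD} studied the Kolmogorov operator $\mathcal{N}_0$ of the 2D SNSE in $\mathrm{L}^2(\H,\eta)$, where $\eta$ is the invariant measure. Gautam and Mohan \cite{GM} carried out this analysis for \eqref{model}. Under a largeness condition on $\mu,\alpha$ and the assumption $\Tr(\A\Q)<\infty$, they showed that the closure $\mathcal{N}_2$ of $\mathcal{N}_0$ generates the transition semigroup, and that
\begin{align}\label{carre}
\int_{\H}\varphi\,\mathcal{N}_2\varphi\,\d\eta=-\frac12\int_{\H}\|\Q^{1/2}\D_{\x}\varphi\|^2\,\d\eta,\qquad\varphi\in\D(\mathcal{N}_2).
\end{align}
The gradient in \eqref{carre}, which also enters their Hamilton-Jacobi-Bellman equation and feedback law, is defined by continuity in the graph norm of $\mathcal{N}_2$. They leave open whether it is closable in $\mathrm{L}^2(\H,\eta)$ (see \cite[Subsection 6.1]{GM}). This is the question of whether $\eta$ carries a Sobolev space associated with the noise, or equivalently, whether the right hand side of \eqref{carre} comes from a Dirichlet form (cf. \cite{MR}).

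The usual approach is to prove an integration by parts formula along each of sufficiently many fixed directions. Da Prato and Debussche did so for the Burgers equation \cite{DD1} and for reaction-diffusion equations \cite{DD2}. R\"ockner and Wang \cite{RW} treated equations whose drift has suitably bounded derivatives. We are not aware of an earlier result on closability for \eqref{model}, even for $\alpha=\beta=0$.

\subsubsection{Gaussian reference measures}
A related question is whether $\eta$ has a density with respect to the invariant measure
\begin{align}\label{gamma}
\gamma=N\big(0,(2\mu)^{-1}\A^{-1}\Q\big)
\end{align}
of the stochastic Stokes equations, when $\Q$ is a multiple of $\A^{-s}$. On the torus, Mattingly and Suidan \cite{MS} proved the corresponding equivalence for hyperviscous equations. Coe, Hairer and Tolomeo \cite{CHT} proved it for the 2D SNSE themselves, for every $s>0$, and called this property quasi-Gaussianity. Singularity results such as \cite{HKN} concern equations with very rough noise. In our setting, singularity arises when the noise is \emph{smooth}.

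\subsection{Difficulties, strategies and novelties}
Let $\nu$ be the law of a solution of \eqref{model} at a positive time, for instance an invariant measure or a transition probability. For $\Q=\A^{-s}$, the trace class range is $s>1$, and our results read as follows:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
 & $\Q^{1/2}\D_{\x}$ in $\mathrm{L}^p(\H,\nu)$, $1\leq p<\infty$ & the measure $\nu$\\ \hline
$1<s<\frac32$ & closable & $\nu\ll\gamma$\\
$\frac32\leq s<\frac52$ & closable & rigid, singular to all Gaussian measures\\
$s\geq\frac52$ & not closable & rigid, singular to all Gaussian measures
\end{tabular}
\end{center}
Here \emph{rigid} means that, for every finite-dimensional subspace $E\subset\H$, the component of $\x$ in $E$ is $\nu$-almost surely a function of its component in $E^\perp$. The word is borrowed from the theory of point processes \cite{GP}. The condition $\Tr(\A\Q)<\infty$ of \cite{GM} corresponds to $s>2$, so both answers to the closability question occur under it.

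Most of the table holds for more general covariances, which need not commute with $\A$. Rigidity needs only $\ker\Q=\{\boldsymbol0\}$ and $\Q\leq C\A^{-3/2}$ (Theorem \ref{thm-rigid}). Non-closability needs only $\ker\Q=\{\boldsymbol0\}$ and $\Q\leq C\A^{-5/2}$, while closability holds if $c\A^{-s}\leq\Q\leq C\A^{-s}$ with $1<s<\frac52$ (Theorem \ref{thm-main}). The absolute continuity (Theorem \ref{thm-ac}) is proved for multiples of $\A^{-s}$ only, and we do not prove the reverse relation $\gamma\ll\nu$.

Let us explain the mechanism. The nonlinearity $\cF(\u)=(\u\cdot\nabla)\u+\alpha\u+\beta|\u|^{r-1}\u$ vanishes on $\partial\cO$, but its Helmholtz-Hodge projection $\PH\cF(\u)$ in general does not. For the Forchheimer term, this is pointed out in \cite{GM} as an obstacle to energy estimates. Since the velocity stays zero at the wall, one expects that
\begin{align}\label{formal}
\mu\A\u+\PH\cF(\u)=\boldsymbol{0}\quad\text{on }\partial\cO.
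\end{align}
For smooth deterministic flows, this is the non-local compatibility condition of Heywood and Rannacher \cite{HR} and Temam \cite{Te}. The boundary value of $\A\u$ does not change when finitely many Stokes coefficients of $\u$ are altered, whereas that of $\PH\cF(\u)$ does. Thus \eqref{formal} ties the low modes to the high ones.

There are four difficulties. First, for $s=\frac32$ the solution has fewer than $\frac32$ derivatives, and a trace of $\A\u$ would classically require more than $\frac52$. We give \eqref{formal} an almost sure meaning by averaging boundary layer test fields over many scales (Theorem \ref{thm-wall}).

Second, one has to show that \eqref{formal} is non-degenerate in every direction and has only one solution in a typical translate of $E$. We test against gradients of harmonic polynomials and use a Carleman inequality (Lemma \ref{lem-rank}). The same test, and the computation of the curl in that lemma, appear in the recent work of Goodair \cite{Go} on the non-existence of strong solutions for transport noise. Uniqueness in a translate of $E$ then follows from the one-step Gaussian approximation of \cite{FP,DR} and the $2k+1$ dimension count familiar from embedding theorems.

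Third, for $s\geq\frac32$ \emph{no} derivative in a fixed non-zero direction is closable (Corollary \ref{cor-sing}). Hence the approach of \cite{DD1,DD2,RW} cannot give closability for $\frac32\leq s<\frac52$. A closable gradient form with non-closable partial forms was constructed by Pugachev \cite{Pu}; here this behaviour comes from a standard fluid model. We shift the noise during a short time and differentiate along the resulting random curve, whose tangent is only close to a prescribed direction. This is in the spirit of the approximate integration by parts of Hairer and Mattingly \cite{HM}. It requires no moment bounds on the linearized flow, and therefore no condition on $\mu$.

Fourth, for $s<\frac32$ the convective term is critical for the time-shifted Girsanov method of \cite{MS}. As in \cite{CHT}, we exploit its antisymmetry. We implement this idea by rotating the driving noise and proving a commutator estimate for the no-slip Stokes operator.

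\subsection{Organization of the paper}
Section \ref{sec2} fixes the spaces and operators. Section \ref{sec3} contains the hypotheses on the noise and the regularity of solutions. The rigorous form of \eqref{formal} is established in Section \ref{sec4}, and rigidity is deduced in Section \ref{sec5}. The closability theorem is proved in Section \ref{sec6}. Section \ref{sec7} shows that the exponent $\frac32$ is optimal.

\section{Mathematical Formulation}\label{sec2}

\subsection{Function spaces}
Let $\mathcal{V}$ be the space of smooth, compactly supported, divergence free vector fields on $\cO$. Its closures in $\L^2(\cO)$ and $\H^1_0(\cO)$ are $\H$ and $\V$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\L^2(\cO)$, and use $\|\cdot\|$ for operator norms on $\H$ as well. We put $\|\u\|_{\V}=\|\nabla\u\|$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The kernel of the orthogonal projection $\PH:\L^2(\cO)\to\H$ consists of the gradients of $\mathrm{H}^1$ functions.

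Set $d(\xi)=\mathrm{dist}(\xi,\partial\cO)$ and $\cO_\delta=\{\xi\in\cO:d(\xi)<\delta\}$, so that $|\cO_\delta|\lesssim\delta$. We use the inequalities of Hardy and Ne\v{c}as (see \cite{BF}) in the form
\begin{align}\label{hardy}
\|\u\|_{\L^2(\cO_\delta)}\lesssim\delta\|\u\|_{\V}\quad(\u\in\V),\qquad
\|\fp\|\lesssim\|\nabla\fp\|_{\H^{-1}}\quad\Big(\int_{\cO}\fp=0\Big).
\end{align}

\subsection{Linear operator}
The Stokes operator $\A=-\PH\Delta$, with $\D(\A)=\V\cap\H^2(\cO)$, has an orthonormal basis of eigenfunctions $\be_k\in\C^\infty(\overline{\cO})$, with eigenvalues $\lambda_k\asymp k$. For $a\in\R$, let $\H_a$ be the completion of their span in the norm $\|\u\|_a=\|\A^a\u\|$. Thus $\H_{1/2}=\V$, and superscripts are reserved for Sobolev spaces. The spectral projection onto the eigenvalues not exceeding $\Lambda$ is $\Pi_\Lambda$. We have $\|\A^ae^{-t\A}\|\lesssim t^{-a}$ for $a\geq0$, and
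\begin{align}\label{FM}
\H_a\hookrightarrow\H^{2a}(\cO)\ \ (a\geq0),\qquad \PH:\H^{2b}(\cO)\to\H_b\ \text{ is bounded for }\ 0\leq b<\tfrac14.
\end{align}
These facts follow from elliptic regularity, the boundedness of $\PH$ on $\H^1(\cO)$ (see \cite{BF}), interpolation, and the identity $\H_b=\H\cap\H^{2b}(\cO)$ for $b<\frac14$ (see \cite{FMo}). In particular, $\H_a\hookrightarrow\L^\infty(\cO)$ for $a>\frac12$, and $\H_{2/3}\hookrightarrow\mathbb{W}^{1,3}_0(\cO)\hookrightarrow\C^{1/3}(\overline{\cO})$. Hence
\begin{align}\label{morrey}
\|\u\|_{\L^\infty(\cO_\delta)}\lesssim\delta^{1/3}\|\u\|_{2/3}.
\end{align}

\subsection{Bilinear operator}
Let $\B(\u,\v)=\PH(\u\cdot\nabla)\v$. For $a>\frac12$, multiplication by a component of $\u\in\H_a$ is bounded on $\L^2(\cO)$ and on $\H^1(\cO)$, hence on the intermediate spaces. By \eqref{FM},
\begin{align}\label{bilin}
\|\B(\u,\v)\|_b\lesssim\|\u\|_a\|\v\|_{\frac12+b},\qquad a>\tfrac12,\ \ 0\leq b<\tfrac14.
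\end{align}
For such $\u$ and for $\v,\w\in\V$, we have $(\B(\u,\v),\w)=-(\v,\B(\u,\w))$.

\subsection{Nonlinear operator}
Put $\fc(\u)=\alpha\u+\beta|\u|^{r-1}\u$ and $\cF(\u)=(\u\cdot\nabla)\u+\fc(\u)$. For $r\in\{1,2,3\}$, the Jacobian matrix $\fc'$ is symmetric, locally Lipschitz and of at most quadratic growth. So $\fc:\H_a\to\H^1(\cO)$ is Lipschitz on bounded sets when $a>\frac12$. Together with \eqref{FM} and \eqref{bilin}, this gives
\begin{align}\label{lip}
\PH\cF:\H_{\frac12+b}\to\H_b\ \text{ is Lipschitz on bounded sets for }\ 0<b<\tfrac14.
\end{align}

\subsection{Closability}
Following \cite{GM}, let $\mathscr{E}_{\A}(\H)$ be the span of the functions $\cos(\h,\x)$ and $\sin(\h,\x)$, $\h\in\D(\A)$.

\begin{definition}\label{def-clos}
Let $\nu$ be a probability measure on $\H$ and $1\leq p<\infty$. The operator $\Q^{1/2}\D_{\x}$ is \emph{closable} in $\mathrm{L}^p(\H,\nu)$ if the conditions $\varphi_n\in\mathscr{E}_{\A}(\H)$, $\varphi_n\to0$ in $\mathrm{L}^p(\H,\nu)$ and $\Q^{1/2}\D_{\x}\varphi_n\to F$ in $\mathrm{L}^p(\H,\nu;\H)$ imply $F=0$. Closability of $\D_{\h}\varphi=(\D_{\x}\varphi,\h)$ is defined likewise.
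\end{definition}

One may replace $\mathscr{E}_{\A}(\H)$ by $\C^1_b(\H)$ in this definition. Indeed, given $\varphi\in\C_b^1(\H)$, compose it with $\Pi_n$, cut it off outside a large ball of $\Pi_n\H$, extend it periodically and take Fej\'er means. At each stage, the functions and their gradients converge boundedly and pointwise, hence in $\mathrm{L}^p$.

\section{Stochastic convective Brinkman-Forchheimer equations}\label{sec3}

\subsection{Abstract formulation of the stochastic system}
Let $\W$ be a cylindrical Wiener process on $\H$ over a stochastic basis $(\Omega,\mathscr{F},\{\mathscr{F}_t\}_{t\geq0},\mathbb{P})$. The projected form of \eqref{model} is
\begin{align}\label{abs}
\d\X(t)+[\mu\A\X(t)+\PH\cF(\X(t))]\d t=\Q^{1/2}\d\W(t),
\end{align}
where $\X(0)$ is any $\mathscr{F}_0$-measurable $\H$-valued random variable. We consider the conditions
\begin{align}
\|\Q^{1/2}\y\|&\leq C\|\y\|_{-s/2}\quad\text{for all }\y\in\H,\tag{$\mathrm{U}_s$}\\
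\|\Q^{1/2}\y\|&\geq c\|\y\|_{-s/2}\quad\text{for all }\y\in\H,\tag{$\mathrm{L}_s$}
\end{align}
with $c,C>0$. \emph{We always assume that $\Q$ is symmetric, non-negative and injective, and that $(\mathrm{U}_s)$ holds for some $s>1$.} In particular $\Tr\Q<\infty$. Note that $(\mathrm{U}_s)$ implies $(\mathrm{U}_{s'})$ for $s'\leq s$.

The process $\mu^{-1}\X(t/\mu)$ solves \eqref{abs} with $(\mu,\alpha,\beta,\Q)$ replaced by $(1,\alpha/\mu,\beta\mu^{r-2},\mu^{-3}\Q)$. Our theorems are invariant under this change, so \emph{we take $\mu=1$ from now on}.

The system \eqref{abs} has a pathwise unique solution in $\C([0,T];\H)\cap\mathrm{L}^2(0,T;\V)$ for every $T>0$, and it has at least one invariant measure (see \cite{Fl,Mo,GM}). The solution is $\X=\Y+\Z$, where
\begin{align}\label{YZ}
\Z(t)=\int_0^te^{-(t-t')\A}\Q^{1/2}\d\W(t'),\qquad \Y'+\A\Y+\PH\cF(\Y+\Z)=\boldsymbol0,\quad\Y(0)=\X(0).
\end{align}
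The equation for $\Y$ is uniquely solvable path by path, by the Galerkin method, and $\X$ is a Borel function of $(\X(0),\Z)$. \emph{We fix $T>0$ and denote the law of $\X(T)$ by $\nu$.} Every invariant measure is of this form.

\subsection{Regularity of solutions}
In pathwise estimates, the constants in $\lesssim$ may depend on the path.

\begin{lemma}\label{lem-reg}
Assume $(\mathrm{U}_s)$ with $s>1$, and let $a\geq0$, $0\leq b<\frac12$. Then, $\mathbb{P}$-a.s.,
\begin{enumerate}
\item[(i)] $\Z\in\C^b([0,T];\H_a)$ if $a+b<\frac s2$;
\item[(ii)] $\Y\in\C^b([\frac T2,T];\H_a)$ if $a+b<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinate $(\Z,\be_k)$ is an Ornstein-Uhlenbeck process with rate $\lambda_k$ and noise variance $(\Q\be_k,\be_k)\lesssim\lambda_k^{-s}$. Choose $b'\in(b,\frac12)$ with $a+b'<\frac s2$. Then
\begin{align*}
\E\|\Z(t)-\Z(t')\|_a^2\lesssim\sum_k\lambda_k^{2a-s-1}\min\{1,\lambda_k|t-t'|\}\lesssim|t-t'|^{2b'}.
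\end{align*}
Since $\Z$ is Gaussian, (i) follows from Kolmogorov's criterion. In particular, $\Z$ is bounded in $\V\cap\L^\infty(\cO)$.

As $\Y$ is bounded in $\H$, the inequalities $\|\Y\|_{\L^\infty}^2\lesssim\|\Y\|\|\A\Y\|$ and $\|\X\|_{\L^6}^3\lesssim\|\X\|\|\X\|_{\V}^2$ yield
\begin{align}\label{Fbound}
\|\cF(\X)\|\lesssim(1+\|\A\Y\|^{1/2})(1+\|\Y\|_{\V})+\|\Y\|_{\V}^2.
\end{align}
Choose $t_1<\frac T8$ with $\Y(t_1)\in\V$. On the Galerkin approximations started at $t_1$, testing with $\A\Y$ gives
$$\frac{\d}{\d t}\|\Y\|_{\V}^2+\|\A\Y\|^2\lesssim(1+\|\Y\|_{\V}^2)^2.$$
The energy estimate controls $\int\|\Y\|_{\V}^2\d t$. So Gr\"onwall's inequality and uniqueness show that $\Y\in\mathrm{L}^\infty(t_1,T;\V)\cap\mathrm{L}^2(t_1,T;\D(\A))$. By \eqref{Fbound}, $\cF(\X)\in\mathrm{L}^4(t_1,T;\L^2(\cO))$. Duhamel's formula then bounds $\Y$ in $\H_{2/3}$ on $[\frac T4,T]$. Hence $\cF(\X)$ is bounded in $\L^2(\cO)$ on that interval, and a second use of Duhamel's formula gives (ii).
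\end{proof}

\section{Some Auxiliary Results: The boundary identities}\label{sec4}

\subsection{Boundary layer test fields}
Let $\Theta$ be the space of real harmonic polynomials on $\R^2$ vanishing at the origin. Let $\Theta_m$ be its subspace of polynomials of degree at most $m$, so that $\dim\Theta_m=2m$. For $\theta\in\Theta$, let $\theta^*\in\Theta$ be determined by $\nabla^\perp\theta^*=\nabla\theta$. For $0<\delta\leq1$, fix $\chi_\delta\in\C_c^\infty(\cO)$ which equals $1$ outside $\cO_\delta$ and satisfies $|\nabla^k\chi_\delta|\lesssim\delta^{-k}$ for each $k$. Define the elements of $\mathcal{V}$
\begin{align*}
\g_\delta=\nabla^\perp(\chi_\delta\theta^*),\qquad\overline{\g}_n=\frac1{n^2}\sum_{j=1}^{n^2}\g_{2^{-j}},
\end{align*}
which depend linearly on $\theta$. For $\x\in\H_{2/3}$, we set
\begin{align}\label{Gamma}
\Gamma_\theta(\x)=(\cF(\x),\nabla\theta)=\int_{\cO}\left[-\x\cdot(\nabla^2\theta)\x+\fc(\x)\cdot\nabla\theta\right]\d\xi.
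\end{align}

\begin{lemma}\label{lem-g}
For each $\theta\in\Theta$, we have
\begin{align}\label{gbound}
\|\g_\delta\|_a\lesssim\delta^{-\frac12-2a}\quad(a\geq-\tfrac12),\qquad\|\overline{\g}_n\|_{-1/4}\lesssim\frac1n.
\end{align}
Moreover, $(\cF(\x),\g_\delta)\to\Gamma_\theta(\x)$ as $\delta\to0$, for every $\x\in\H_{2/3}$.
\end{lemma}

\begin{proof}
The field $\g_\delta-\nabla\theta$ vanishes outside $\cO_\delta$, and its derivatives of order $k\geq0$ are $O(\delta^{-1-k})$. Hence
\begin{align}\label{strip}
|(\f,\g_\delta-\nabla\theta)|\lesssim\delta^{-1/2}\|\f\|_{\L^2(\cO_\delta)},\qquad\f\in\L^2(\cO).
\end{align}
For $\f\in\V$, we have $(\f,\nabla\theta)=0$, and \eqref{hardy} gives the first bound for $a=-\frac12$. For an integer $k\geq0$, we have $\A^k\g_\delta=(-\Delta)^k\g_\delta$, which gives it for $a=k$. The other values follow by interpolation. Next,
$$|(\A^{-1/4}\g_{2^{-j}},\A^{-1/4}\g_{2^{-l}})|\leq\|\g_{2^{-j}}\|_{-1/2}\|\g_{2^{-l}}\|\lesssim2^{-(j-l)/2},\qquad j\geq l.$$
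Summing over $j,l\leq n^2$ yields the second bound. Finally, \eqref{morrey} and H\"older's inequality give
$$\|\cF(\x)\|_{\L^2(\cO_\delta)}\lesssim\delta^{1/3}\big(\delta^{1/6}\|\nabla\x\|_{\L^3(\cO_\delta)}+\delta^{1/2}\big)=o(\delta^{1/2}),$$
and the last assertion follows from \eqref{strip}.
\end{proof}

The next lemma shows that the Stokes flow keeps $\A\g_\delta$ near the wall for a short time. This is what allows us to reach the endpoint $s=\frac32$.

\begin{lemma}\label{lem-w}
The field $\w_\delta(\tau)=e^{-\tau\A}\A\g_\delta$ satisfies
\begin{align*}
\|\w_\delta(\tau)\|\lesssim\min\{\delta^{-5/2},\delta^{1/2}\tau^{-3/2}\},\qquad
\|d\,\w_\delta(\tau)\|\lesssim\delta^{-5/2}\big(\delta+\tau^{1/2}+\tau\delta^{-7/4}\big).
\end{align*}
\end{lemma}

\begin{proof}
The first estimate follows from \eqref{gbound} with $a=1$ and $a=-\frac12$. Write $\w=\w_\delta$. Then $\w'=\Delta\w-\nabla\fp$, where $\nabla\fp=\Delta\w+\A\w$ and $\int_{\cO}\fp=0$. For $\v\in\H^1_0(\cO)$, we infer from \eqref{FM} that
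$$|(\A\w,\v)|\leq\|\w\|_{7/8}\|\PH\v\|_{1/8}\lesssim\|\w\|_{7/8}\|\v\|_{\H^1}.$$
So \eqref{hardy} and \eqref{gbound} give $\|\fp\|\lesssim\|\w\|_{7/8}\leq\|\g_\delta\|_{15/8}\lesssim\delta^{-5/2-7/4}$. Testing the equation with $d^2\w$ and using $|\nabla d|\leq1$, we find
\begin{align*}
\frac12\frac{\d}{\d\tau}\|d\,\w\|^2+\|\nabla(d\,\w)\|^2\leq\|\w\|^2+2\|\fp\|\|d\,\w\|.
\end{align*}
Consequently, $\|d\,\w(\tau)\|\lesssim\|d\,\w(0)\|+\tau^{1/2}\sup\|\w\|+\tau\sup\|\fp\|$. Since $\theta$ is harmonic, $\w(0)=-\Delta\g_\delta$ vanishes outside $\cO_\delta$. Thus $\|d\,\w(0)\|\lesssim\delta^{-3/2}$, and the second estimate follows.
\end{proof}

\subsection{The identities}
Let $\mathcal{D}$ be the linear space of those $\x\in\H_{2/3}$ for which
$$\ell_\theta(\x):=\lim_{n\to\infty}(\x,\A\overline{\g}_n)$$
exists in $\R$ for every $\theta\in\Theta$. The Borel set
\begin{align*}
\cM=\{\x\in\mathcal{D}:\ \ell_\theta(\x)+\Gamma_\theta(\x)=0\ \text{ for all }\theta\in\Theta\}
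\end{align*}
expresses the condition \eqref{formal}.

\begin{theorem}\label{thm-wall}
If $(\mathrm{U}_{3/2})$ holds, then $\nu(\cM)=1$.
\end{theorem}

\begin{proof}
Since $\Theta$ has a countable basis, we may fix $\theta$. Put $\e=10^{-4}$ and $t_0=\frac T2$. By Lemma \ref{lem-reg}, almost surely
\begin{align}\label{Xreg}
\X\in\C([t_0,T];\H_{2/3})\cap\C^{\frac14-\e}([t_0,T];\V).
\end{align}

\noindent\textbf{Step 1:} \emph{Decomposition.} Let
$$\f(\tau)=\cF(\X(T))-\cF(\X(T-\tau)),\qquad\Z_0=\int_{t_0}^Te^{-(T-t)\A}\Q^{1/2}\d\W(t).$$
We pair Duhamel's formula on $[t_0,T]$ with $\A\g_\delta$ and use $\int_0^{t_0}\w_\delta\,\d\tau=\g_\delta-e^{-t_0\A}\g_\delta$. This gives
\begin{align}\label{decomp}
(\X(T),\A\g_\delta)+(\cF(\X(T)),\g_\delta)=(\v_0,\g_\delta)+(\Z_0,\A\g_\delta)+R_\delta,
\end{align}
where
$$\v_0=\A e^{-t_0\A}\X(t_0)+e^{-t_0\A}\PH\cF(\X(T))\in\V,\qquad R_\delta=\int_0^{t_0}(\f(\tau),\w_\delta(\tau))\d\tau.$$
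By \eqref{gbound}, $(\v_0,\g_\delta)\to0$ as $\delta\to0$. By $(\mathrm{U}_{3/2})$,
\begin{align*}
\E|(\Z_0,\A\overline{\g}_n)|^2\lesssim\int_0^\infty\|\A^{1/4}e^{-\tau\A}\overline{\g}_n\|^2\d\tau=\frac12\|\overline{\g}_n\|_{-1/4}^2\lesssim\frac1{n^2}.
\end{align*}
These bounds are summable, so $(\Z_0,\A\overline{\g}_n)\to0$ almost surely.

\vskip 0.1cm
\noindent\textbf{Step 2:} \emph{$R_\delta\to0$ on every path satisfying \eqref{Xreg}.} With $\y=\X(T)-\X(T-\tau)$, we have the pointwise bound
$$|\f(\tau)|\lesssim|\X(T)||\nabla\y|+|\y|\big(1+|\nabla\X(T-\tau)|\big).$$
For $0<\varrho\leq\mathrm{diam}\,\cO$, H\"older's inequality gives $\|\y\|_{\L^6(\cO_\varrho)}\lesssim\varrho^{1/12}\|\y\|_{\L^{12}}\lesssim\varrho^{1/12}\|\y\|_{\V}$. Since $\nabla\X$ is bounded in $\L^3(\cO)$, we deduce from \eqref{morrey} and \eqref{Xreg} that
\begin{align}\label{fbound}
\|\f(\tau)\|_{\L^2(\cO_\varrho)}\lesssim\varrho^{1/12}\tau^{\frac14-\e},\qquad\|\f(\tau)\|\lesssim\tau^{\frac14-\e}.
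\end{align}
Let $\kappa=\frac1{200}$, $\tau_*=\delta^{2-\kappa}$ and $\varrho=\delta^{1/8}$, with $\delta$ small. By Lemma \ref{lem-w},
\begin{align*}
\int_{\tau_*}^{t_0}|(\f,\w_\delta)|\d\tau\lesssim\delta^{1/2}\tau_*^{-\frac14-\e}\leq\delta^{\frac\kappa4-2\e}.
\end{align*}
For $\tau\leq\tau_*$, the same lemma gives
$$\|\w_\delta(\tau)\|_{\L^2(\cO\setminus\cO_\varrho)}\leq\varrho^{-1}\|d\,\w_\delta(\tau)\|\lesssim\delta^{-\frac52}\delta^{\frac18-\kappa}.$$
Splitting $\cO$ into $\cO_\varrho$ and its complement and using \eqref{fbound}, we obtain
\begin{align*}
\int_0^{\tau_*}|(\f,\w_\delta)|\d\tau\lesssim\delta^{-\frac52}\tau_*^{\frac54-\e}\big(\delta^{\frac1{96}}+\delta^{\frac18-\kappa}\big)\lesssim\delta^{\frac1{96}-\frac{5\kappa}4-2\e}.
\end{align*}
Both final exponents are positive, so $R_\delta\to0$.

\vskip 0.1cm
\noindent\textbf{Step 3:} \emph{Conclusion.} Average \eqref{decomp} over $\delta=2^{-j}$, $1\leq j\leq n^2$, and let $n\to\infty$. By Steps 1 and 2 and Lemma \ref{lem-g}, $(\X(T),\A\overline{\g}_n)\to-\Gamma_\theta(\X(T))$ almost surely.
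\end{proof}

\subsection{Non-degeneracy}
For $\x\in\H_{2/3}$, set
\begin{align}\label{DGamma}
\D\Gamma_\theta(\x)=\PH\left[-2(\nabla^2\theta)\x+\fc'(\x)\nabla\theta\right].
\end{align}
This is a continuous map from $\H_{2/3}$ to $\H$. Since $\fc'$ is locally Lipschitz, \eqref{Gamma} implies
\begin{align}\label{taylor}
|\Gamma_\theta(\x+\y)-\Gamma_\theta(\x)-(\D\Gamma_\theta(\x),\y)|\leq C_L\|\y\|^2\quad\text{if }\ \|\x\|_{2/3},\|\x+\y\|_{2/3}\leq L.
\end{align}

\begin{lemma}\label{lem-rank}
Let $\x,\h\in\H_{2/3}$ with $\h\neq\boldsymbol0$. The linear map
$$\Theta_m\ni\theta\mapsto\D\Gamma_\theta(\x+\h)-\D\Gamma_\theta(\x)\in\H$$
has rank at least $m-1$.
\end{lemma}

\begin{proof}
The symmetric matrix field $M=\fc'(\x+\h)-\fc'(\x)$ has entries in $\mathrm{H}^1(\cO)$, and $|M|\leq C|\h|$. If $\theta$ lies in the kernel $\mathcal{K}$ of the map, then $-2(\nabla^2\theta)\h+M\nabla\theta$ is a gradient. Taking the curl and using $\partial_{22}\theta=-\partial_{11}\theta$, we get, almost everywhere,
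\begin{align}\label{curl}
2\big[\partial_1h_2+\partial_2h_1+M_{12}\big]\partial_{11}\theta+\big[M_{22}-M_{11}-2(\partial_1h_1-\partial_2h_2)\big]\partial_{12}\theta+\boldsymbol{b}\cdot\nabla\theta=0,
\end{align}
where $b_j=\partial_1M_{2j}-\partial_2M_{1j}$.

Write $z=\xi_1+i\xi_2$. Through $\theta=\mathrm{Re}\,f$, we identify $\Theta_m$ with the complex polynomials $f(z)$ of degree at most $m$ such that $f(0)=0$. Then $f'=\partial_1\theta-i\partial_2\theta$ and $f''=\partial_{11}\theta-i\partial_{12}\theta$. Suppose that the rank is at most $m-2$. The complex subspace $\mathcal{K}\cap i\mathcal{K}$ then has real codimension at most $2m-4$, so it contains two $\mathbb{C}$-independent polynomials $f_1,f_2$. The Wronskian $f_1'f_2''-f_1''f_2'$ is a non-zero polynomial. Away from its zeros, the vectors $(\nabla\theta,\partial_{11}\theta,\partial_{12}\theta)$ associated with $f_1,if_1,f_2,if_2$ span $\R^4$. Hence both brackets in \eqref{curl} vanish almost everywhere.

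For $\omega=h_1+ih_2\in\mathrm{H}^1_0(\cO;\mathbb{C})$, we have $2\partial_{\bar z}\omega=(\partial_1h_1-\partial_2h_2)+i(\partial_1h_2+\partial_2h_1)$. Therefore $|\partial_{\bar z}\omega|\leq C|\omega|$. On the other hand, the classical Carleman inequality
\begin{align*}
\lambda\int_{\cO}|\omega|^2e^{\lambda|z|^2}\d\xi\leq\int_{\cO}|\partial_{\bar z}\omega|^2e^{\lambda|z|^2}\d\xi,\qquad\lambda>0,
\end{align*}
holds. Indeed, $\mathcal{P}=\partial_{\bar z}-\frac\lambda2z$ satisfies $\mathcal{P}^*\mathcal{P}-\mathcal{P}\mathcal{P}^*=\lambda$. So $\|\mathcal{P}v\|^2\geq\lambda\|v\|^2$ on $\mathrm{H}^1_0$, and one takes $v=\omega e^{\lambda|z|^2/2}$. Choosing $\lambda>C^2$ gives $\h=\boldsymbol0$, a contradiction.
\end{proof}

\section{Rigidity and singularity of invariant measures}\label{sec5}

\begin{theorem}\label{thm-rigid}
Assume that $\ker\Q=\{\boldsymbol0\}$ and that $(\mathrm{U}_{3/2})$ holds. Then $\nu$ has no atoms. For every finite-dimensional subspace $E\subset\H$, there is a Borel set $\cM_E$ with $\nu(\cM_E)=1$ which meets each translate of $E$ in at most one point.
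\end{theorem}

\begin{proof}
We proceed in three steps.

\vskip 0.1cm
\noindent\textbf{Step 1:} \emph{Reduction.} Let $E_0=E\cap\mathcal{D}$ and $k=\dim E_0$. Put $m=2k+2$ and choose a basis $\theta_1,\ldots,\theta_{2m}$ of $\Theta_m$. For $\x\in\H_{2/3}$ and $\h\in E_0$, define $\cG(\x,\h)\in\R^{2m}$ and $J(\x,\h):\H\to\R^{2m}$ by
\begin{align*}
\cG_i(\x,\h)&=\ell_{\theta_i}(\h)+\Gamma_{\theta_i}(\x+\h)-\Gamma_{\theta_i}(\x),\\
(J(\x,\h)\y)_i&=(\D\Gamma_{\theta_i}(\x+\h)-\D\Gamma_{\theta_i}(\x),\y).
\end{align*}
Both are Lipschitz on bounded subsets of $\H_{2/3}\times E_0$. By Lemma \ref{lem-rank}, $J(\x,\h)$ has rank at least $2k+1$ when $\h\neq\boldsymbol0$.

If $\x$ and $\x+\h$ belong to $\cM$ and $\h\in E$, then $\h\in E_0$ and $\cG(\x,\h)=0$. For a compact set $K\subset E_0\setminus\{\boldsymbol0\}$, the set
$$\Sigma_K=\{\x\in\H_{2/3}:\cG(\x,\h)=0\text{ for some }\h\in K\}$$
is closed in $\H_{2/3}$. It is enough to prove that $\nu(\Sigma_K)=0$. Indeed, by Theorem \ref{thm-wall}, we can then take $\cM_E=\cM\setminus\bigcup_j\Sigma_{K_j}$, where the $K_j$ exhaust $E_0\setminus\{\boldsymbol0\}$.

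\vskip 0.1cm
\noindent\textbf{Step 2:} \emph{Gaussian approximation.} For $0<\e<\min\{1,\frac T2\}$, write $\X(T)=\X_\e+\Z_\e+\boldsymbol{R}_\e$, where $\X_\e=e^{-\e\A}\X(T-\e)$ and
\begin{align*}
\Z_\e=\int_{T-\e}^Te^{-(T-t)\A}\Q^{1/2}\d\W(t),\qquad\boldsymbol{R}_\e=-\int_{T-\e}^Te^{-(T-t)\A}\PH\cF(\X(t))\d t.
\end{align*}
The Gaussian variable $\Z_\e$ is independent of $\mathscr{F}_{T-\e}$. Its covariance is $\e\Q_\e$, where $\Q_\e=\e^{-1}\int_0^\e e^{-t\A}\Q e^{-t\A}\d t$. As $\Q$ is compact, $\Q_\e\to\Q$ in operator norm. Moreover, $\X_\e\to\X(T)$ in $\H_{2/3}$ almost surely.

For $L\geq1$, let $\Omega_1$ be the event that $\sup_{[T/2,T]}\|\X\|_{2/3}\leq L$ and $\|\Z_\e\|^2\leq L\e$. Let $\Omega_2\in\mathscr{F}_{T-\e}$ be the event that, for all $\h\in K$, the matrix $J(\X_\e,\h)\Q_\e J(\X_\e,\h)^*$ has at least $2k+1$ eigenvalues not smaller than $1/L$. These matrices converge, uniformly on $K$, to $J(\X(T),\h)\Q J(\X(T),\h)^*$. The limit is continuous in $\h$ and has rank at least $2k+1$, because $\Q$ is injective. Since also $\E\|\Z_\e\|^2\leq\e\Tr\Q$, we have
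\begin{align}\label{good}
\lim_{L\to\infty}\limsup_{\e\to0}\mathbb{P}\big((\Omega_1\cap\Omega_2)^c\big)=0.
\end{align}

\noindent\textbf{Step 3:} \emph{Counting.} Choose an $\e$-net $K_\e\subset K$ with at most $C\e^{-k}$ points. On $\Omega_1$, we have $\|\boldsymbol{R}_\e\|\leq C_L\e$. If in addition $\X(T)\in\Sigma_K$, then $|\cG(\X(T),\h)|\leq C_L\e$ for some $\h\in K_\e$. For this $\h$, \eqref{taylor} yields
\begin{align}\label{small}
|\cG(\X_\e,\h)+J(\X_\e,\h)\Z_\e|\leq C_L\e.
\end{align}
Fix $\h\in K_\e$. Conditionally on $\mathscr{F}_{T-\e}$, the vector in \eqref{small} is Gaussian. On $\Omega_2$, it has variance at least $\e/L$ along $2k+1$ of its principal axes. The conditional probability of \eqref{small} is therefore at most $C_L\e^{(2k+1)/2}$ there. Summing over $K_\e$, we get
$$\mathbb{P}\big(\{\X(T)\in\Sigma_K\}\cap\Omega_1\cap\Omega_2\big)\leq C_L\e^{1/2}.$$
Together with \eqref{good}, this proves $\nu(\Sigma_K)=0$.

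Finally, let $\x\in\H$. On $\Omega_1$, the equality $\X(T)=\x$ forces $|(\X_\e+\Z_\e-\x,\be_1)|\leq C_L\e$. This has probability $O(\e^{1/2})$ because $(\Q\be_1,\be_1)>0$. Hence $\nu(\{\x\})=0$.
\end{proof}

\begin{corollary}\label{cor-sing}
Under the assumptions of Theorem \ref{thm-rigid}, the following statements hold.
\begin{enumerate}
\item[(i)] Let $E\subset\H$ be finite-dimensional, and let $\pi$ be the orthogonal projection onto $E^\perp$. There is a Borel map $\Phi:E^\perp\to\H$ such that $\x=\Phi(\pi\x)$ for $\nu$-a.e. $\x$. In particular, for every $n$, the coefficients $(\x,\be_k)$ with $k>n$ determine $\x$ almost surely.
\item[(ii)] For every $\h\in\H\setminus\{\boldsymbol0\}$, the measures $\nu$ and $\nu(\cdot-\h)$ are mutually singular.
\item[(iii)] The measure $\nu$ is singular with respect to every Gaussian measure on $\H$.
\item[(iv)] For $\h\in\H\setminus\{\boldsymbol0\}$ and $1\leq p<\infty$, the operator $\D_{\h}$ is not closable in $\mathrm{L}^p(\H,\nu)$.
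\end{enumerate}
\end{corollary}

\begin{proof}
(i) The map $\pi$ is injective on $\cM_E$. By the Lusin-Souslin theorem, its image is a Borel set and its inverse is a Borel map.

(ii) For $E=\R\h$, the sets $\cM_E$ and $\cM_E+\h$ are disjoint.

(iii) For Dirac measures, this follows from the absence of atoms. Any other Gaussian measure is the product of a non-degenerate Gaussian measure on a line $E$, spanned by an eigenvector of its covariance, and a measure on $E^\perp$. By Fubini's theorem, it vanishes on $\cM_E$.

(iv) By (i) with $E=\R\h$, we have $\arctan(\x,\h)=\psi(\pi\x)$ almost everywhere, for a bounded Borel function $\psi$. Choose $\psi_n\in\C^1_b(E^\perp)$ converging to $\psi$ in $\mathrm{L}^p(E^\perp,\nu\circ\pi^{-1})$. Then $\varphi_n(\x)=\arctan(\x,\h)-\psi_n(\pi\x)$ tends to zero in $\mathrm{L}^p(\H,\nu)$, while $\D_{\h}\varphi_n(\x)=\|\h\|^2/(1+(\x,\h)^2)$ for every $n$.
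\end{proof}

\section{Closability of the gradient: Main result}\label{sec6}

\begin{theorem}\label{thm-main}
Let $1\leq p<\infty$.
\begin{enumerate}
\item[(i)] If $(\mathrm{U}_s)$ and $(\mathrm{L}_s)$ hold for some $s\in(1,\frac52)$, then $\Q^{1/2}\D_{\x}$ is closable in $\mathrm{L}^p(\H,\nu)$.
\item[(ii)] If $\ker\Q=\{\boldsymbol0\}$ and $(\mathrm{U}_{5/2})$ holds, then $\Q^{1/2}\D_{\x}$ is not closable in $\mathrm{L}^p(\H,\nu)$.
\end{enumerate}
In particular, let $\Q=\A^{-s}$ with $s>1$, and let $\eta$ be an invariant measure. Then $\Q^{1/2}\D_{\x}$ is closable in $\mathrm{L}^p(\H,\eta)$ if and only if $s<\frac52$.
\end{theorem}

\begin{proof}
Steps 1--3 prove (i), and Step 4 proves (ii).

For (i), let $\sigma=\frac s2\in(\frac12,\frac54)$. The norms $\|\Q^{1/2}\cdot\|$ and $\|\cdot\|_{-\sigma}$ are equivalent. So it suffices to consider $\varphi_n\in\C^1_b(\H)$ such that
\begin{align}\label{seq}
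\varphi_n\to0\ \text{ in }\mathrm{L}^1(\H,\nu),\qquad\D_{\x}\varphi_n\to F\ \text{ in }\mathrm{L}^1(\H,\nu;\H_{-\sigma}),
\end{align}
and to prove that $\langle F,\be_k\rangle=0$ almost everywhere, for each $k$. Here $\langle\cdot,\cdot\rangle$ is the duality between $\H_{-\sigma}$ and $\H_\sigma$, and we fix a Borel version of $F$.

\vskip 0.1cm
\noindent\textbf{Step 1:} \emph{Shifting the noise.} By $(\mathrm{L}_s)$, the functional $\Q^{1/2}\y\mapsto(\y,\be_k)$ is bounded. Hence $\be_k=\Q^{1/2}\v_k$ for some $\v_k\in\H$. For small $\e>0$, let $\v(t)=\e^{-1}\mathbf{1}_{[T-\e,T]}(t)\v_k$. For $z\in[-1,1]$, let $\X^z$ be the solution driven by $\W+z\int_0^\cdot\v\,\d t$, with the initial value $\X(0)$. It is constructed pathwise from \eqref{YZ}, so it is jointly measurable in $z$ and the sample point. By the Cameron-Martin theorem,
\begin{align}\label{CM}
\E\left[\mathcal{E}_z\psi(\X^z(T))\right]=\int_{\H}\psi\,\d\nu,\qquad
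\mathcal{E}_z=\exp\Big(-z\int_0^T(\v,\d\W)-\frac{z^2}2\int_0^T\|\v\|^2\d t\Big),
\end{align}
for every Borel function $\psi\geq0$.

\vskip 0.1cm
\noindent\textbf{Step 2:} \emph{The curve $z\mapsto\X^z(T)$ is almost parallel to $\be_k$ in $\H_\sigma$.} Since $\frac12<\sigma<\frac54$, we can choose $b$ with
$$\max\{0,\sigma-1\}<b<\min\{\tfrac14,\sigma-\tfrac12\}.$$
This is the only place where $s<\frac52$ is used. Put $\kappa=1+b-\sigma\in(0,1)$ and
$$\Omega_L=\Big\{\sup_{[T/2,T]}\|\X\|_{\frac12+b}\leq L\Big\}.$$
By Lemma \ref{lem-reg}, $\mathbb{P}(\Omega_L)\to1$ as $L\to\infty$. On $[T-\e,T]$, consider the equation
\begin{align}\label{rho}
\boldsymbol{\rho}^z(t)=z\,m_\e(t)\be_k-\int_{T-\e}^te^{-(t-t')\A}\PH\big[\cF(\X+\boldsymbol{\rho}^z)-\cF(\X)\big](t')\d t',
\end{align}
where $m_\e(t)=(\e\lambda_k)^{-1}(1-e^{-\lambda_k(t-T+\e)})\in[0,1]$ and $m_\e(T)=1+O(\e)$.

We work on $\Omega_L$, in the ball of radius $\|\be_k\|_\sigma+1$ of $\C([T-\e,T];\H_\sigma)$. We have $\H_\sigma\hookrightarrow\H_{\frac12+b}$ and $\|e^{-t\A}\f\|_\sigma\lesssim t^{\kappa-1}\|\f\|_b$. So by \eqref{lip}, the integral term in \eqref{rho} is Lipschitz in $\boldsymbol{\rho}^z$ with constant $C_L\e^\kappa$, and it vanishes for $\boldsymbol{\rho}^z=\boldsymbol0$. For $\e$ below a deterministic $\e_L$, the contraction principle gives a solution with $\sup_t\|\boldsymbol{\rho}^z-\boldsymbol{\rho}^{z'}\|_\sigma\leq2\|\be_k\|_\sigma|z-z'|$. By uniqueness in \eqref{YZ}, $\X^z=\X+\boldsymbol{\rho}^z$ on $[T-\e,T]$. Inserting the last bound in \eqref{rho}, we obtain
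$$\|\boldsymbol{\rho}^z(T)-\boldsymbol{\rho}^{z'}(T)-(z-z')\be_k\|_\sigma\leq C_L\e^\kappa|z-z'|.$$
A Lipschitz curve in a Hilbert space is differentiable almost everywhere. Thus, on $\Omega_L$,
\begin{align}\label{tangent}
\|\partial_z\boldsymbol{\rho}^z(T)-\be_k\|_\sigma\leq C_L\e^\kappa\quad\text{for a.e. }z\in[-1,1].
\end{align}

\noindent\textbf{Step 3:} \emph{Passing to the limit along the curve.} Fix $L$ and $c>0$. Choose $\e<\e_L$ such that $C_L\e^\kappa\leq c$ in \eqref{tangent}. By \eqref{seq} and \eqref{CM},
$$\E\int_{-1}^1\mathcal{E}_z\big(|\varphi_n|+\|\D_{\x}\varphi_n-F\|_{-\sigma}\big)(\X^z(T))\,\d z\to0.$$
Since $\inf_{|z|\leq1}\mathcal{E}_z>0$, there is a subsequence along which, almost surely,
$$\int_{-1}^1\big(|\varphi_n|+\|\D_{\x}\varphi_n-F\|_{-\sigma}\big)(\X^z(T))\,\d z\to0.$$
On $\Omega_L$, the Lipschitz functions $z\mapsto\varphi_n(\X^z(T))$ therefore tend to zero in $\mathrm{L}^1(-1,1)$. By \eqref{tangent}, their derivatives converge in $\mathrm{L}^1(-1,1)$ to $\langle F(\X^z(T)),\partial_z\boldsymbol{\rho}^z(T)\rangle$. This limit must vanish for almost every $z$. Using \eqref{tangent} again, we see that $\X^z(T)$ lies outside the set
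$$\mathcal{B}_c=\{\x\in\H:|\langle F(\x),\be_k\rangle|>c\|F(\x)\|_{-\sigma}\}$$
for almost every $z$, almost surely on $\Omega_L$. By Fubini's theorem and \eqref{CM}, $\nu(\mathcal{B}_c)\leq\E[\mathcal{E}_z\mathbf{1}_{\Omega_L^c}]$ for almost every $z$. Letting $z\to0$ through such values gives $\nu(\mathcal{B}_c)\leq\mathbb{P}(\Omega_L^c)$. As $L$ and $c$ are arbitrary, $\langle F,\be_k\rangle=0$ almost everywhere. This proves (i).

\vskip 0.1cm
\noindent\textbf{Step 4:} \emph{Non-closability.} Under the assumptions of (ii), Theorems \ref{thm-wall} and \ref{thm-rigid} apply. For $\theta\in\Theta_2$, define
$$\psi_n(\x)=(\x,\A\overline{\g}_n)+\Gamma_\theta(\Pi_n\x),\qquad\varphi_n(\x)=e^{-\|\x\|^2}\sin\psi_n(\x).$$
The function $\psi_n$ is of class $\C^1$ and its gradient has polynomial growth. So $\varphi_n\in\C^1_b(\H)$, and
\begin{align*}
\Q^{1/2}\D_{\x}\varphi_n(\x)=e^{-\|\x\|^2}\Q^{1/2}\Big[\cos\psi_n(\x)\big(\A\overline{\g}_n+\Pi_n\D\Gamma_\theta(\Pi_n\x)\big)-2\sin\psi_n(\x)\,\x\Big].
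\end{align*}
By $(\mathrm{U}_{5/2})$ and \eqref{gbound},
$$\|\Q^{1/2}\A\overline{\g}_n\|\lesssim\|\overline{\g}_n\|_{-1/4}\to0.$$
The embedding $\H_{5/4}\hookrightarrow\L^\infty(\cO)$ gives $\|\PH\f\|_{-5/4}\lesssim\|\f\|_{\L^1}$. Hence \eqref{DGamma} implies $\|\Q^{1/2}\Pi_n\D\Gamma_\theta(\Pi_n\x)\|\lesssim1+\|\x\|^2$. It follows that $\varphi_n$ and $\Q^{1/2}\D_{\x}\varphi_n$ are bounded uniformly in $n$ and $\x$.

For $\x\in\cM$, we have $\Pi_n\x\to\x$ in $\H_{2/3}$, and so $\psi_n(\x)\to\ell_\theta(\x)+\Gamma_\theta(\x)=0$. Since $\nu(\cM)=1$, dominated convergence yields
\begin{align}\label{limit}
\varphi_n\to0\ \text{ in }\mathrm{L}^p(\H,\nu),\qquad\Q^{1/2}\D_{\x}\varphi_n\to e^{-\|\x\|^2}\Q^{1/2}\D\Gamma_\theta(\x)\ \text{ in }\mathrm{L}^p(\H,\nu;\H).
\end{align}
The matrix $\fc'(\boldsymbol0)$ is a multiple of the identity, so $\D\Gamma_\theta(\boldsymbol0)=\boldsymbol0$. Fix a basis of $\Theta_2$. By Lemma \ref{lem-rank} with $m=2$, for each $\x\in\cM\setminus\{\boldsymbol0\}$ one of the four basis elements satisfies $\D\Gamma_\theta(\x)\neq\boldsymbol0$. As $\nu(\{\boldsymbol0\})=0$ and $\Q$ is injective, the second limit in \eqref{limit} is non-zero for at least one of them. This proves (ii).
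\end{proof}

\begin{remark}[The carr\'e du champ identity]
Suppose that the hypotheses of \cite{GM} hold, so that $\mathscr{E}_{\A}(\H)$ is a core for $\mathcal{N}_2$ and \eqref{carre} is valid. In case (i), the domain of the closure of $\Q^{1/2}\D_{\x}$ in $\mathrm{L}^2(\H,\eta)$ is a Sobolev space. By \eqref{carre}, it contains $\D(\mathcal{N}_2)$, and the gradient used in \cite{GM} is the restriction of this closure. In case (ii), that gradient has no closed extension in $\mathrm{L}^2(\H,\eta)$.
\end{remark}

\section{Absolute continuity below the rigidity threshold}\label{sec7}

\begin{theorem}\label{thm-ac}
Let $\Q=q^2\A^{-s}$ with $q>0$ and $1<s<\frac32$. Then $\nu$ is absolutely continuous with respect to the Gaussian measure $\gamma$ in \eqref{gamma}.
\end{theorem}

In view of the proof of Corollary \ref{cor-sing}(iii), the exponent $\frac32$ in Theorem \ref{thm-rigid} therefore cannot be lowered. In this section, $\sigma=\frac s2\in(\frac12,\frac34)$. The first lemma is the time-shifted Girsanov argument of \cite{MS}.

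\begin{lemma}\label{lem-gir}
Let $T_0<T$, and let $\widetilde{\W}$ be a cylindrical $\{\mathscr{F}_t\}$-Wiener process on $[T_0,T]$. Let $\x_0$ be an $\mathscr{F}_{T_0}$-measurable $\H$-valued random variable. Let $\f$ be progressively measurable, with paths in $\mathrm{L}^1(T_0,T;\H)$, and suppose that
\begin{align}\label{cost}
\int_{T_0}^T\|\A^\sigma e^{-(T-t)\A/2}\f(t)\|^2\d t<\infty,\quad\mathbb{P}\text{-a.s.}
\end{align}
Then the law of
$$e^{-(T-T_0)\A}\x_0+\int_{T_0}^Te^{-(T-t)\A}\big[\f(t)\d t+\Q^{1/2}\d\widetilde{\W}(t)\big]$$
is absolutely continuous with respect to $\gamma$.
\end{lemma}

\begin{proof}
Adding $(T-T_0)^{-1}e^{-(t-T_0)\A}\x_0$ to $\f$ preserves \eqref{cost}, so we may take $\x_0=\boldsymbol0$. Set $\v(t)=2\Q^{-1/2}e^{-(T-t)\A}\f(2t-T)$ for $\frac{T+T_0}2\leq t<T$, and $\v(t)=\boldsymbol0$ otherwise. This process is adapted, and $\int\|\v\|^2\d t<\infty$ almost surely. A change of variables shows that our random variable equals $\int_{T_0}^Te^{-(T-t)\A}\Q^{1/2}[\v\,\d t+\d\widetilde{\W}]$.

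Replace $\v$ by zero once $\int\|\v\|^2\d t$ reaches $n$. By Girsanov's theorem, the modified variable has a law equivalent to $N(0,\frac12\A^{-1}\Q(\I-e^{-2(T-T_0)\A}))$. By Kakutani's theorem, this law is equivalent to $\gamma$. The modified and original variables agree on events whose probabilities tend to one, and the claim follows.
\end{proof}

The second lemma rests on the fact that the Lie bracket preserves incompressibility and the no-slip condition (cf. \cite{Go}).

\begin{lemma}\label{lem-comm}
Let $a>\frac12$. There is $\kappa_0>0$ such that, for $\u\in\H_a$ and $\Lambda\geq1$, the skew-symmetric operator $\G=\Pi_\Lambda\B(\u,\Pi_\Lambda\cdot)$ satisfies
\begin{align*}
\|\G\|\lesssim\|\u\|_a\Lambda^{\frac12},\qquad\|[\A,\G]\|\lesssim\|\u\|_a\Lambda^{\frac32-\kappa_0},\qquad\|[\A^\sigma,\G]\|\lesssim\|\u\|_a\Lambda^{\frac12+\sigma-\sigma\kappa_0}.
\end{align*}
\end{lemma}

\begin{proof}
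Let $\|\u\|_a=1$. The first bound follows from \eqref{bilin}. Put $\u_1=\Pi_{\Lambda^{1/8}}\u$. For $\frac12<a'<a$, we have
$$\|\u-\u_1\|_{\L^\infty}\lesssim\Lambda^{-(a-a')/8},\qquad\|\u_1\|_{\C^3}\lesssim\|\u_1\|_{a+2}\leq\Lambda^{1/4}.$$
So $\u-\u_1$ contributes $O(\Lambda^{\frac32-(a-a')/8})$ to $[\A,\G]$.

For $\y\in\Pi_\Lambda\H$, the field $\mathcal{L}\y=(\u_1\cdot\nabla)\y-(\y\cdot\nabla)\u_1$ is smooth, divergence free and zero on $\partial\cO$. Hence it belongs to $\D(\A)$. We have $\B(\u_1,\y)=\mathcal{L}\y+\B(\y,\u_1)$, and the last term contributes $O(\Lambda^{5/4})$ to $[\A,\G]$. Write $-\Delta\y=\A\y-\nabla\fp$, so that $\|\nabla\fp\|\lesssim\|\A\y\|$. By the Leibniz rule, up to terms of norm $O(\|\u_1\|_{\C^3}\|\A\y\|)$, the field $\A\mathcal{L}\y-\mathcal{L}\A\y$ equals
$$\PH(\u_1\cdot\nabla)(-\Delta\y-\A\y)=-\PH(\u_1\cdot\nabla)\nabla\fp=\PH\big[(\nabla\u_1)^{\top}\nabla\fp\big].$$
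This is of the same order. So $\|(\A\mathcal{L}-\mathcal{L}\A)\y\|\lesssim\Lambda^{5/4}\|\y\|$, and the second bound follows.

Finally, the formula $\A^\sigma=c_\sigma\int_0^\infty\lambda^{\sigma-1}\A(\lambda+\A)^{-1}\d\lambda$ gives
$$\|[\A^\sigma,\G]\|\lesssim\int_0^\infty\lambda^{\sigma-1}\min\big\{\|\G\|,\lambda^{-1}\|[\A,\G]\|\big\}\d\lambda\lesssim\|\G\|^{1-\sigma}\|[\A,\G]\|^\sigma,$$
which implies the third bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ac}]
Fix $a\in(\frac12,\sigma)$, $\kappa_1\in(0,\sigma-a)$ and $b\in(\sigma-\frac12,\frac14)$. Let $\kappa_0$ be given by Lemma \ref{lem-comm}, and let $\e>0$ be small in terms of these numbers. By Lemma \ref{lem-reg}, almost surely on $[\frac T2,T]$, the process $\X$ is $\kappa_1$-H\"older in $\H_a$, $\Y$ is bounded in $\H_{\frac12+b}$, and $\Z$ is bounded in $\H_{\sigma-\e^2}$.

\vskip 0.1cm
\noindent\textbf{Step 1:} \emph{Rotation of the noise.} Let $T_0=T-\min\{\frac T4,\frac12\}$. For $\frac T2\leq t<T$, put
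$$\tau=T-t,\qquad\Lambda=\tau^{-1-\e},\qquad\B_t=\B(\X(t),\cdot),\qquad\G(t)=\Pi_\Lambda\B_t\Pi_\Lambda.$$
For $T_0\leq t<T$, define
$$\mathrm{S}(t)=\int_{t-\tau}^t\G(t')\d t',\qquad\mathrm{U}(t)=e^{-\mathrm{S}(t)}.$$
The process $\mathrm{U}$ is adapted, orthogonal and locally Lipschitz. It is the identity on the orthogonal complement of $\Pi_\Lambda\H$. By L\'evy's characterization, $\widetilde{\W}=\int_{T_0}^\cdot\mathrm{U}\,\d\W$ is a cylindrical Wiener process.

The $\H_{-\e^2}$-valued process $\boldsymbol{\zeta}=\A^\sigma\Z$ satisfies $\d\boldsymbol{\zeta}=-\A\boldsymbol{\zeta}\,\d t+q\,\d\W$ and $\|\Pi_\Lambda\boldsymbol{\zeta}\|\lesssim\Lambda^{\e^2}$. Set $\widehat{\X}=\X+\A^{-\sigma}(\mathrm{U}-\I)\boldsymbol{\zeta}$. On compact subintervals of $[T_0,T)$, the correction is finite-dimensional, and It\^o's product rule gives
\begin{align}\label{hatX}
\d\widehat{\X}+\A\widehat{\X}\,\d t=\f\,\d t+\Q^{1/2}\d\widetilde{\W},\qquad
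\f=-\PH\cF(\X)+\A^{-\sigma}(\mathrm{U}'+[\A,\mathrm{U}])\boldsymbol{\zeta}.
\end{align}
We have $\mathrm{S}'(t)=\G(t)-2\G(t-\tau)$ and $\mathrm{U}'=-\int_0^1e^{-\vartheta\mathrm{S}}\mathrm{S}'e^{-(1-\vartheta)\mathrm{S}}\d\vartheta$. The same integral formula expresses $[\A,\mathrm{U}]$ in terms of $[\A,\mathrm{S}]$. So Lemma \ref{lem-comm} yields
\begin{align}\label{Ubounds}
\|\mathrm{S}'\|\lesssim\Lambda^{\frac12},\quad\|\mathrm{U}-\I\|\lesssim\tau\Lambda^{\frac12},\quad\|\mathrm{U}'+\mathrm{S}'\|\lesssim\tau\Lambda,\quad\|[\A,\mathrm{U}]\|\lesssim\tau\Lambda^{\frac32-\kappa_0}.
\end{align}
In particular, $\f\in\mathrm{L}^1(T_0,T;\H)$, and $\widehat{\X}(t)\to\X(T)$ in $\H$ as $t\to T$. Duhamel's formula for \eqref{hatX} thus represents $\X(T)$ as in Lemma \ref{lem-gir}. It remains to verify \eqref{cost}.

Call a term \emph{admissible} if, after applying $e^{-\tau\A/2}$, its norm in $\H$ is $O(\tau^{-\frac12+\kappa})$ for some $\kappa>0$. We write $\A^\sigma\f=I_1+I_2+I_3$ in $\H_{-\sigma}$, where
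\begin{align*}
I_1=-\A^\sigma[\B_t\Y+\PH\fc(\X)],\quad I_2=(\mathrm{U}'+[\A,\mathrm{U}]-\G)\boldsymbol{\zeta},\quad I_3=(\G\A^\sigma-\A^\sigma\B_t)\Z,
\end{align*}
and show that all three are admissible. By \eqref{FM} and \eqref{bilin}, the bracket in $I_1$ is bounded in $\H_b$. Since $\sigma-b<\frac12$, the term $I_1$ is admissible.

\vskip 0.1cm
\noindent\textbf{Step 2:} \emph{The term $I_2$.} By \eqref{Ubounds}, $(\mathrm{U}'+\mathrm{S}')\boldsymbol{\zeta}$ and $[\A,\mathrm{U}]\boldsymbol{\zeta}$ are admissible for small $\e$. What is left is $-(\mathrm{S}'+\G)\boldsymbol{\zeta}=-2(\G(t)-\G(t-\tau))\boldsymbol{\zeta}$. With $\Pi=\Pi_\Lambda$ and $\Pi'=\Pi_{(2\tau)^{-1-\e}}$, we have
\begin{align*}
\G(t)-\G(t-\tau)=\Pi'(\B_t-\B_{t-\tau})\Pi'+(\Pi-\Pi')\B_t\Pi+\Pi'\B_t(\Pi-\Pi').
\end{align*}
The first operator has norm $O(\tau^{\kappa_1}\Lambda^{1/2})$. For the second, $\|e^{-\tau\A/2}(\Pi-\Pi')\|\leq\exp(-c\tau^{-\e})$, which beats every power of $\tau$. For the third, we pass to the adjoint and use \eqref{bilin}:
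\begin{align*}
\|e^{-\tau\A/2}\Pi'\B_t(\Pi-\Pi')\|=\|(\Pi-\Pi')\B_t\Pi'e^{-\tau\A/2}\|\lesssim\Lambda^{-b}\tau^{-\frac12-b}=\tau^{-\frac12+\e b}.
\end{align*}
Multiplying by $\|\Pi\boldsymbol{\zeta}\|\lesssim\Lambda^{\e^2}$, we see that $I_2$ is admissible for small $\e$.

\vskip 0.1cm
\noindent\textbf{Step 3:} \emph{The term $I_3$.} Let $\Lambda_-=\tau^{-1+\e}$. We split $\Z$ into
$$\Z_1=\Pi_{\Lambda_-}\Z,\qquad\Z_2=(\Pi-\Pi_{\Lambda_-})\Z,\qquad\Z_3=(\I-\Pi)\Z.$$
For the low modes, \eqref{bilin} gives
\begin{align*}
\|\G\A^\sigma\Z_1\|&\lesssim\Lambda_-^{\frac12+\e^2}=\tau^{-\frac12+\frac\e2+O(\e^2)},\\
\|e^{-\tau\A/2}\A^\sigma\B_t\Z_1\|&\lesssim\tau^{b-\sigma}\Lambda_-^{\frac12+b-\sigma+\e^2}=\tau^{-\frac12+\e(\frac12+b-\sigma)+O(\e^2)}.
\end{align*}
For the high modes, $\G\A^\sigma\Z_3=\boldsymbol0$ and
\begin{align*}
\|e^{-\tau\A/2}\A^\sigma\B_t\Z_3\|\lesssim\tau^{-\sigma}\|\Z_3\|_{1/2}\lesssim\tau^{-\sigma}\Lambda^{\frac12-\sigma+\e^2}=\tau^{-\frac12+\e(\sigma-\frac12)+O(\e^2)}.
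\end{align*}
For the intermediate modes,
$$(\G\A^\sigma-\A^\sigma\B_t)\Z_2=-[\A^\sigma,\G]\Z_2-(\I-\Pi)\A^\sigma\B_t\Z_2.$$
After applying $e^{-\tau\A/2}$, the last term decays faster than any power of $\tau$. By Lemma \ref{lem-comm},
$$\|[\A^\sigma,\G]\Z_2\|\lesssim\Lambda^{\frac12+\sigma-\sigma\kappa_0}\Lambda_-^{-\sigma+\e^2}=\tau^{-\frac12+\sigma\kappa_0+O(\e)}.$$
Since $\frac12<\sigma<\frac12+b$, all these exponents exceed $-\frac12$ for small $\e$. Hence $I_3$ is admissible and \eqref{cost} holds. Lemma \ref{lem-gir} completes the proof.
\end{proof}

\end{document}
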